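\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathcal X}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{\textbf{Linear-Quadratic Large-Population Problem with Correlated Partial Information: Robust Non-Existence of Equilibria under Control Constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear-quadratic mean-field games with constant coefficients, additive noise and controls in a compact convex set. Each agent receives a noisy signal of an uncontrolled scalar Gaussian factor whose initial value is known. The signal noises of two agents have correlation $\rho\in[0,1)$. If $\rho=0$, then for all data the consistency condition system is solvable and every $N$-agent game has an exact Nash equilibrium. Our main result is that any positive correlation destroys this property robustly. For every $\rho\in(0,1)$ and every horizon, in a dimension depending only on $\rho$ and with a box as control set, there is a nonempty open set of data on which the consistency condition has no solution adapted to the common noise, and the $N$-agent game has no Nash equilibrium for any large $N$. This set contains games with positive definite weights and nondegenerate noise. We also show that $\varepsilon$-Nash equilibria exist for all data and all $\varepsilon>0$. On the open set, for large $N$ and as $\varepsilon\to0$, they keep a fixed amount of dependence on an arbitrarily short initial segment of the signal. As an application, we obtain an open set of two-player games without equilibrium.
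\end{abstract}

\section{Introduction}

In a large-population system, many agents interact through their state average. The mean-field game (MFG) method of Lasry and Lions \cite{LL} and Huang, Caines and Malham\'e \cite{HCM} freezes this average, solves one agent's control problem, and then determines the frozen term from a consistency condition (CC) system. The method depends on the solvability of that system.

For linear-quadratic (LQ) models with convex control constraints, the CC system is a mean-field forward-backward stochastic differential equation (FBSDE) containing a projection. Hu, Huang and Li \cite{HHL} solved it by monotonicity. Hu, Huang and Nie \cite{HHN} used contraction and discounting. Li, Nie and Wu \cite{LNW} combined constraints with partial information. They obtained unique solvability when the drift is sufficiently dissipative and the control coefficients are sufficiently small. In their model, the decentralized strategies of different agents are based on independent Brownian motions.

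Their work suggests a basic question: apart from smallness or monotonicity, what does a constrained LQ game with partial information need in order to have an equilibrium? The familiar unsolvable LQ models \cite{BSYY,Lacker} have unbounded controls. With a compact convex control set, deterministic LQ games have equilibria by a fixed point theorem \cite{Scalzo}. One therefore expects existence in the stochastic case as well, at least for generic coefficients. We show that this expectation is false once the observation errors are correlated, however weakly. The following example describes the situation.

\begin{example}\label{ex}
(Two Banks with Correlated Data Errors.) Two banks manage several positions, and their borrowing and lending rates $u_i$ are capped. The positions depend on a hidden market factor $\theta$. For $\{i,j\}=\{1,2\}$,
\begin{equation}\label{exstate}
dx_i=[A_ix_i+B_iu_i+F_ix_j+b_{i0}+b_{i1}\theta]dt+\sigma_idW_i+\widetilde\sigma_id\widetilde W_i,
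\end{equation}
with deterministic initial values. Bank $i$ observes $W_i$ and a noisy signal of $\theta$. The two signals draw in part on the same data, so their errors are correlated. Writing $|x|_Q^2=\langle Qx,x\rangle$, bank $i$ minimizes
\begin{equation}\label{excost}
\frac12\E\Big\{\int_0^T\big[|x_i-S_ix_j|_{Q_i}^2+|u_i|_{R_i}^2\big]dt+|x_i(T)-S_ix_j(T)|_{G_i}^2\Big\},
\end{equation}
where $Q_i,G_i\ge0$ and $R_i>0$. Each bank has a unique best response, which is a Lipschitz function of the other's strategy. Nevertheless, Section \ref{sec:app} gives an open set of coefficients for which there is no Nash equilibrium.
\end{example}

Let us compare this with earlier work on existence. Milgrom and Weber \cite{MW} proved existence for Bayesian games in which the joint law of the signals is absolutely continuous with respect to the product of its marginals. Correlated Brownian signals violate that condition. For arbitrary information, existence holds under a concave potential \cite{EH}. Simon \cite{Simon} and Hellman \cite{Hellman} constructed Bayesian games without measurable, respectively approximate, equilibria, using type spaces taken from ergodic theory. Harris, Reny and Robson \cite{HRR} showed that a continuous dynamic game may need an extra randomization device to have a subgame-perfect equilibrium. In continuous time, Frei and dos Reis \cite{FdR} and Wang \cite{Wang} obtain non-existence with unbounded controls and suitable random terminal payoffs. For MFGs with common noise, the general existence theorem of Carmona, Delarue and Lacker \cite{CDL} gives weak solutions, which may carry extra randomness. We know of no earlier open set of finite-dimensional, time-invariant, linear Gaussian games with strictly convex costs and compact convex control sets that have no equilibrium.

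Our model has the constraints and the observed and unobserved state noises of \cite{LNW}. It differs from that model in three ways: the noise is additive, the cost tracks a linear function of the average, and each agent also receives a signal. The signal concerns an uncontrolled scalar factor with known initial value, and its noise has correlation $\rho\in[0,1)$ across agents. For this model the contributions are the following.
\begin{itemize}
\item For $\rho=0$ and any compact convex constraint, the CC system and every $N$-agent game are solvable (Theorem \ref{thm:zero}). This is a compactness argument in the spirit of \cite{MW}. For every $\rho\in[0,1)$, decentralized $\varepsilon$-Nash equilibria exist for all $\varepsilon>0$ (Theorem \ref{thm:eps}).
\item For every $\rho\in(0,1)$, in a suitable dimension and with a box constraint, there is an open set of data on which neither the CC system nor any sufficiently large $N$-agent game is solvable (Theorem \ref{thm:main}, the main result). The horizon and the signal model can be prescribed. Thus existence for all data holds if and only if $\rho=0$, and for $\rho>0$ even generic existence fails.
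\item On that set, for large $N$, approximate equilibria must use the first instants of the signal as a coordination device (Theorem \ref{thm:main}(iii)).
\end{itemize}

Informally, the mechanism is as follows. Let $f(s)$ be the sensitivity of an agent's target to the signal received at time $s$. In equilibrium $(1-\Lambda(s))f(s)=g(s)$, where $g(s)$ measures the news about $\theta$ and $\Lambda(s)$ is a feedback gain that is largest at $s=0$. Square integrability of $f$ prevents $\Lambda$ from crossing $1$. In our games this requires the constraint to bind often, which requires $f$ to be large. But $g(s)=O(s)$, because the Kalman gain vanishes at time $0$. Hence $f$ stays small even if $\Lambda(0)=1$, and the missing variance would have to be an atom at time $0$. This is analogous to condensation in Kingman's selection-mutation model \cite{Kingman}. The tools that make it rigorous are classical: Malliavin calculus, Nelson's hypercontractivity and Lyapunov--Schmidt reduction.

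Section \ref{sec:form} formulates the problem. Section \ref{sec:main} reduces it to an equation on Wiener space and gives the existence and non-existence results. Section \ref{sec:app} treats Example \ref{ex}, and Section \ref{sec:con} concludes. Appendix \ref{app} proves the general theorem behind the non-existence results.

\section{Problem Formulation}\label{sec:form}

Fix $T>0$. Let $W_0,V_0,V_1,V_2,\dots$ be scalar standard Brownian motions, and let $W_i,\widetilde W_i$, $i\ge1$, be $d$-dimensional ones. All are independent, and all filtrations are augmented. For a matrix, $|\cdot|$ is the operator norm. For a random vector, $\Var$ is the trace of the covariance matrix.

The hidden factor and the signal of agent $\mathcal A_i$ are
\begin{equation}\label{signal}
d\theta=a\theta\,dt+dW_0,\qquad dy_i=h\theta\,dt+\sqrt\rho\,dV_0+\sqrt{1-\rho}\,dV_i,\qquad \theta(0)=y_i(0)=0.
\end{equation}
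Let $\mathcal G^i_t$ be generated by $(y_i,W_i)$, $\mathcal Y^i_t$ by $y_i$, and $\mathcal F^0_t$ by the common noise $(W_0,V_0)$. The strategy set of $\mathcal A_i$ is $\mathcal U^i=L^2_{\mathcal G^i_t}(0,T;\Gamma)$, where $\Gamma\subset\RR^m$. For $N\ge2$ and $x^{(N)}=\frac1N\sum_{j=1}^Nx_j$, the state $x_i\in\RR^d$ solves
\begin{equation}\label{state}
dx_i=[Ax_i+Bu_i+Fx^{(N)}+b_0+b_1\theta]dt+\sigma dW_i+\widetilde\sigma d\widetilde W_i,\qquad x_i(0)=x,
\end{equation}
and the cost is
\begin{equation}\label{cost}
\mathcal J_i(u_i,u_{-i})=\frac12\E\Big\{\int_0^T\big[|x_i-Sx^{(N)}|_Q^2+|u_i|_R^2\big]dt+|x_i(T)-Sx^{(N)}(T)|_G^2\Big\}.
\end{equation}

\begin{definition}
For $\varepsilon\ge0$, a profile $(\bar u_1,\dots,\bar u_N)\in\prod_i\mathcal U^i$ is an $\varepsilon$-Nash equilibrium if $\mathcal J_i(\bar u_i,\bar u_{-i})\le\mathcal J_i(u_i,\bar u_{-i})+\varepsilon$ for all $i$ and all $u_i\in\mathcal U^i$.
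\end{definition}

\textbf{Problem (LP)} Find a Nash equilibrium, that is, a $0$-Nash equilibrium.
\smallskip

The following assumptions are in force throughout.

(H1) $\Gamma$ is nonempty, compact and convex, $a\in\RR$, $h\ne0$ and $0\le\rho<1$.

(H2) The coefficients are constant, with $A,F,S,\sigma,\widetilde\sigma\in\RR^{d\times d}$, $B\in\RR^{d\times m}$ and $x,b_0,b_1\in\RR^d$. The weights are symmetric, with $Q\ge0$, $G\ge0$ and $R>0$.
\smallskip

For fixed $d,m,\Gamma$, let $\mathcal D$ be the set of all data
\[(T,a,h,\rho,A,B,F,S,\sigma,\widetilde\sigma,x,b_0,b_1,Q,R,G)\]
satisfying (H1)--(H2), with the topology inherited from Euclidean space.

\section{Exact and $\varepsilon$-Nash Equilibria for Problem (LP)}\label{sec:main}

\subsection{The CC System as an Equation on Wiener Space}

Let $l$ be a continuous $\mathcal F^0_t$-adapted process with $\E\sup_t|l(t)|^2<\infty$. Replace $x^{(N)}$ by $l$ in \eqref{state}--\eqref{cost} for $i=1$, and call the resulting state and cost $z$ and $J$.
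\smallskip

\textbf{Problem (LLP)} Minimize $J$ over $\mathcal U^1$.
\smallskip

The consistency condition requires that the optimal state satisfy $l(t)=\E[z(t)|\mathcal F^0_t]$. Put
\[\pi(\xi)=\arg\min_{v\in\Gamma}\big\{\tfrac12|v|_R^2-\langle\xi,v\rangle\big\}.\]
This is the projection of $R^{-1}\xi$ onto $\Gamma$ in the norm $|\cdot|_R$. By the maximum principle, the consistency condition is equivalent to the CC system
\begin{equation}\label{CC}
\left\{\begin{aligned}
dz&=\big[Az+B\pi\big(B^\top\E[\psi(t)|\mathcal G^1_t]\big)+Fl+b_0+b_1\theta\big]dt+\sigma dW_1+\widetilde\sigma d\widetilde W_1,\\
d\psi&=-[A^\top\psi-Q(z-Sl)]dt+d\mathcal M,\qquad l(t)=\E[z(t)|\mathcal F^0_t],\\
z(0)&=x,\qquad \psi(T)=-G(z(T)-Sl(T)),
\end{aligned}\right.
\end{equation}
where $\mathcal M$ is a square-integrable martingale for the filtration of all the noises.

Let $\hat\theta_i(t)=\E[\theta(t)|\mathcal G^i_t]$ and $\nu_i(t)=y_i(t)-h\int_0^t\hat\theta_i\,ds$. By the Kalman--Bucy theorem \cite{LS}, $\nu_i$ generates $\mathcal Y^i_t$, and $(\nu_i,W_i)$ is a standard Brownian motion generating $\mathcal G^i_t$. Moreover,
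\[d\hat\theta_i=(a-h^2\Sigma)\hat\theta_i\,dt+h\Sigma\,dy_i,\qquad \dot\Sigma=2a\Sigma+1-h^2\Sigma^2,\quad \Sigma(0)=0.\]
The ratio $\Sigma(s)/s$ extends to a positive continuous function of $(s,a,h)$, $s\ge0$. Set
\[\kappa(r,s)=\Sigma(s)e^{a(r-s)}\quad(s\le r),\qquad \kappa(r,s)=\Sigma(r)\exp\int_r^s(a-h^2\Sigma(t))dt\quad(s>r).\]

\begin{lemma}\label{lem:filter}
We have $\E[\theta(r)|\mathcal G^i_T]=h\int_0^T\kappa(r,s)d\nu_i(s)$. For $i\ne j$ and $\varphi,\varphi'\in L^2(0,T)$,
\[\E\Big[\int_0^T\varphi\,d\nu_i\int_0^T\varphi'\,d\nu_j\Big]=\langle\mathsf C\varphi,\varphi'\rangle,\qquad \mathsf C=\rho I+\mathsf C_0.\]
Here $\|\mathsf C\|\le\bar\rho<1$, and $\mathsf C_0$ is an integral operator whose kernel satisfies $|\mathsf C_0(s,r)|\le c_2(s\wedge r)$. The constants $\bar\rho,c_2$ can be chosen locally uniformly in $(T,a,h,\rho)$.
\end{lemma}

\begin{proof}
The signal noise is independent of $\theta$. Hence
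\[\frac d{ds}\E[\theta(r)\nu_i(s)]=h\E[\theta(r)(\theta(s)-\hat\theta_i(s))]=h\kappa(r,s),\]
where the last equality follows from the linear equations for $\theta$ and $\theta-\hat\theta_i$. This gives the first claim.

Let $\mathsf J$ be the Volterra operator with kernel $\mathsf J(t,s)=h^2\kappa(s,t)1_{s<t}$. Then $\int\varphi\,d\nu_i=\int(I-\mathsf J^*)\varphi\,dy_i$. Since $y_i-y_j=\sqrt{1-\rho}\,(V_i-V_j)$, the variance of $\int\varphi\,d(\nu_i-\nu_j)$ is $2(1-\rho)\|(I-\mathsf J^*)\varphi\|^2$. The processes $\nu_i,\nu_j$ are i.i.d.\ given $\mathcal F^0_T$, so $\mathsf C$ is symmetric and nonnegative. Therefore
\[\mathsf C=I-(1-\rho)(I-\mathsf J)(I-\mathsf J^*),\qquad \mathsf C_0=(1-\rho)(\mathsf J+\mathsf J^*-\mathsf J\mathsf J^*).\]
The bounds follow because $I-\mathsf J$ is invertible and $\mathsf J(t,s)/s$ is bounded.
\end{proof}

We identify each $\mathcal G^i_T$-measurable variable with the same functional of $(\nu,W)=(\nu_1,W_1)$. All the sets $\mathcal U^i$ then become one bounded closed convex subset $\mathcal U$ of $\mathbb H=L^2([0,T]\times\Omega;\RR^m)$, where $\Omega$ carries $\mathcal G^1_T$. Write $\E_t=\E[\cdot|\mathcal G^1_t]$ and $\mathcal Y_t=\mathcal Y^1_t$. Let $D$ be the Malliavin derivative with respect to $\nu$ only, with domain $\mathbb D$.

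For a contraction $\mathsf A$ of $L^2(0,T)$, let $\T_{\mathsf A}$ first integrate out $W$ and then apply $\mathsf A^{\otimes j}$ to the kernel of the $j$-th Wiener chaos of $\nu$. Put $\T=\T_{\mathsf C}$ and $\T_\rho=\T_{\rho I}$. Testing on stochastic exponentials and using Lemma \ref{lem:filter} gives
\begin{equation}\label{cross}
\E[\Phi(\nu_j,W_j)|\mathcal G^i_T]=(\T\Phi)(\nu_i),\qquad i\ne j.
\end{equation}
We use the following standard facts \cite{Janson,Nualart}. Unlabelled norms of random variables are $L^2$ norms.

(F1) $\T_{\mathsf A}$ preserves positivity, constants and means, and $\T_{\mathsf A}\E_r=\T_{\mathsf A1_{[0,r]}}$. If $\|\mathsf A\|,\|\mathsf A'\|\le\bar\rho<1$, then $\|\T_{\mathsf A}-\T_{\mathsf A'}\|\le\sup_j(j\bar\rho^{j-1})\|\mathsf A-\mathsf A'\|$. If in addition $\mathsf A$ is compact, so is $\T_{\mathsf A}$.

(F2) $\T$ maps $L^2$ into $\mathbb D$, and $\|D\T\Phi\|\le\sup_j(\sqrt j\bar\rho^j)\|\Phi\|$. For $\Phi\in\mathbb D$, $D_s\T\Phi=\T[(\mathsf CD_\cdot\Phi)(s)]$.

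(F3) On centered variables $\T_\rho$ has norm at most $\rho$. It commutes with $\E[\cdot|\mathcal Y_\delta]$, and it satisfies Nelson's inequality $\|\T_\rho\Phi\|\le\|\Phi\|_{L^{1+\rho^2}}$.

(F4) For $\Phi\in\mathbb D$, we have $D_s\E_r\Phi=1_{s\le r}\E_rD_s\Phi$, and $D\Phi=0$ a.s.\ on $\{\Phi=0\}$. Also
\[\big\|\Phi-\E[\Phi|\mathcal Y_\delta\vee\sigma(W)]\big\|^2\le\int_\delta^T\|D_s\Phi\|^2ds.\]

We next rewrite the costs. For $N\in\{2,3,\dots,\infty\}$ put
\[\beta(t)=e^{At}B,\qquad \gamma(t)=e^{At}B-(I-S)e^{(A+F)t}B,\qquad \beta_N=\beta-\gamma/N,\]
\[\Theta_N[e](t)=\int_t^T\beta_N(r-t)^\top Qe(r)dr+\beta_N(T-t)^\top Ge(T).\]
Write $*$ for convolution on $[0,t]$. Let $e^0$ be the value of $x_1-Sx^{(N)}$ when all controls are zero. For $N=\infty$, let it be the corresponding value of $z-S\E[z|\mathcal F^0_\cdot]$. Define
\[K_Nu=\Theta_N[\beta_N*u],\qquad L_Nu=\Theta_N[\gamma*u],\qquad \zeta_N(t)=-\E\big[\Theta_N[e^0](t)\,|\,\mathcal G^1_T\big].\]
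The operators $K_N,L_N$ have deterministic Lipschitz kernels, and $K_N$ is symmetric and nonnegative. By Lemma \ref{lem:filter}, $\zeta_N$ has the form
\begin{equation}\label{zeta}
\zeta(t)=\zeta^0(t)+\int_0^T\zeta^1(t,s)d\nu(s)+\int_0^T\zeta^2(t,s)dW(s),
\end{equation}
where $\zeta^0,\zeta^1,\zeta^2$ are deterministic, bounded and uniformly Lipschitz in $t$.

For such an operator $K$ and for $\Xi\in\mathbb H$, let $\mathcal R_K(\Xi)$ be the minimizer over $\mathcal U$ of
\begin{equation}\label{obj}
\tfrac12\langle(R+K)u,u\rangle_{\mathbb H}-\langle\Xi,u\rangle_{\mathbb H}.
\end{equation}
By strong convexity, $\mathcal R_K$ is Lipschitz with constant $|R^{-1}|$. The minimizer is characterized by $u(t)=\pi(\E_t[\Xi(t)-(Ku)(t)])$.

\begin{lemma}\label{lem:red}
Up to a term independent of $u_i$, the cost $\mathcal J_i$ equals \eqref{obj} with $u=u_i$, $K=K_N$ and $\Xi=\zeta_N+L_N\T\frac1N\sum_{j\ne i}u_j$. Hence $(u,\dots,u)$ is a Nash equilibrium if and only if
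\begin{equation}\label{eq}
u=\mathcal R_K(\zeta+L\T u),
\end{equation}
where $(K,L,\zeta)=(K_N,(1-\frac1N)L_N,\zeta_N)$. The CC system is solvable if and only if \eqref{eq} is solvable with $N=\infty$.
\end{lemma}

\begin{proof}
Solving the equations for $x^{(N)}$ and $x_1-x^{(N)}$ gives
\[x_1-Sx^{(N)}=e^0+\beta_N*u_1-\gamma*\tfrac1N\textstyle\sum_{j\ne1}u_j.\]
Expand the squares in \eqref{cost}, condition the cross term on $\mathcal G^1_T$, and use \eqref{cross}. The other agents are treated by symmetry.

In the limit, a control $\bar u$ reproduces $l$ exactly when $l(0)=x$ and $\dot l=(A+F)l+B\bar m+b_0+b_1\theta$, where $\bar m(t)=\E[\bar u(t)|\mathcal F^0_T]$. For this $l$ and any control $u$, we have $z-Sl=e^0+\beta*u-\gamma*\bar m$. The fields $\mathcal G^1_T$ and $\mathcal G^2_T$ are independent given $\mathcal F^0_T$, so $\E[\bar m(t)|\mathcal G^1_T]=\T\bar u(t)$. The same expansion applies.
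\end{proof}

\subsection{Independent Errors and $\varepsilon$-Nash Equilibria: Compactness Approach}

\begin{theorem}\label{thm:zero}
Let \textup{(H1)--(H2)} hold with $\rho=0$. Then the CC system has a solution, and Problem (LP) has a symmetric solution for every $N\ge2$.
\end{theorem}

\begin{proof}
The operator $\mathsf C=\mathsf C_0$ is compact, so $\T$ is compact by (F1). Then $L\T$ is compact on $\mathbb H$, being a tensor product of compact operators. Schauder's theorem gives a solution of \eqref{eq} in $\mathcal U$.
\end{proof}

\begin{theorem}\label{thm:eps}
Let \textup{(H1)--(H2)} hold and let $\varepsilon>0$. For every $N\ge2$ there is a symmetric $\varepsilon$-Nash equilibrium. There is also $u\in\mathcal U$, independent of $N$, such that $(u,\dots,u)$ is an $(\varepsilon+c/N)$-Nash equilibrium for all $N\ge2$. The constant $c$ depends only on the data and $\Gamma$.
\end{theorem}

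\begin{proof}
Fix $N\le\infty$ and let $t_j=jT/n$. Let $\mathsf P$ be the orthogonal projection of $L^2(0,T)$ onto the step functions of this grid. Let $\Pi$ be conditional expectation given $W$ and $\nu(t_1),\dots,\nu(t_n)$. As in Theorem \ref{thm:zero}, there is $u=\mathcal R_K(\zeta+L\T_{\mathsf{PCP}}u)$. Put
\[Z=\zeta+L\T_{\mathsf{PCP}}u-Ku,\qquad \hat u(t)=\E_{t_j}\Pi u(t)\quad(t_j\le t<t_{j+1}).\]
Then $\hat u\in\mathcal U$, and $u\mapsto\hat u$ is an orthogonal projection commuting with $R$. Optimality of $u$ gives
\begin{equation}\label{vi}
\langle R(u-\hat u),u-\hat u\rangle\le\langle Z,u-\Pi u\rangle+\langle Z,\Pi u-\hat u\rangle.
\end{equation}
Since $(I-\Pi)\T_{\mathsf{PCP}}=0$ and $K\ge0$ commutes with $\Pi$, the first term on the right is at most $\|(I-\Pi)\zeta\|\,\|u\|$. This tends to $0$ as $n\to\infty$.

For the second term, put $\Delta_j=\E_{t_{j+1}}-\E_{t_j}$. On $[t_j,t_{j+1})$ we have $\Pi u-\hat u=\Delta_j\Pi u$. The map $t\mapsto Z(t)\in L^2(\Omega)$ is bounded and Lipschitz, uniformly in $n$. By Bessel's inequality,
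\[\sum_j\int_{t_j}^{t_{j+1}}\|\Delta_jZ(t)\|^2dt\le\frac{2T}n\Big(\|Z(0)\|^2+T\int_0^T\|\dot Z(t)\|^2dt\Big)\longrightarrow0.\]
Thus \eqref{vi} yields $\|u-\Pi u\|\le\|u-\hat u\|\to0$. Now
\[(\T-\T_{\mathsf{PCP}})u=\T(u-\Pi u)+(\T_{\mathsf{CP}}-\T_{\mathsf{PCP}})u.\]
This tends to $0$ by (F1), because $\mathsf{CP}-\mathsf{PCP}=(I-\mathsf P)\mathsf C_0\mathsf P$ and $\mathsf C_0$ is compact.

As $\mathcal U$ is bounded, for large $n$ the control $u$ minimizes \eqref{obj} with $\Xi=\zeta+L\T u$ up to $\varepsilon$. This proves the first claim. For the second, take $N=\infty$ above and note that $K_N,L_N,\zeta_N$ differ from their limits by $O(1/N)$.
\end{proof}

\subsection{Correlated Errors: Malliavin Approach}

Fix $\rho\in(0,1)$. Choose an odd integer $p\ge1$ such that
\begin{equation}\label{p}
p\ge\frac12+\frac{2\rho^2}{1-\rho^2},\qquad 160\,\vartheta^2\rho^{p+1}\le1,\qquad\text{where }\vartheta=\frac{4(p+2)}{1-\rho^2}.
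\end{equation}
Every large odd $p$ qualifies, and $p=1$ qualifies if $\rho\le1/200$. Let $m=p+3$, and denote the standard basis of $\RR^m$ by $\mathbf e_0,\dots,\mathbf e_{p+2}$. Define the box $\Gamma$, the number $k$ and the matrix $M$ by
\begin{equation}\label{M}
\begin{gathered}
\Gamma=[-1,1]\times[-2,2]^{p+2},\qquad k=\frac2{\rho^{p+1}(1-\rho^2)},\\
(Mv)_0=k(v_p-v_{p+2}),\qquad (Mv)_j=v_{j-1}\quad(1\le j\le p+2).
\end{gathered}
\end{equation}
In the games below, coordinates $1,\dots,p+2$ compute iterated forecasts of the other agents' coordinate $0$. The iteration suppresses Wiener chaoses of order at least two relative to the first. The difference $v_p-v_{p+2}$ removes the mean.

Take $T=1$. For $\mu\ge2$ put
\[\alpha(r)=\frac{\mu e^{-\mu r}}{1-e^{-\mu}},\qquad \tau(s)=\int_0^s\alpha(r)dr,\]
and define $s_\mu$ by $\tau(s_\mu)=3/4$.

We first consider \eqref{eq} for general coefficients. We suppose only that $K,L$ have Lipschitz kernels, that $K$ is symmetric and nonnegative, that $\zeta$ is as in \eqref{zeta}, and that $\T=\T_{\mathsf C}$. Given $\bar\rho\in(\rho,1)$ and $c_1,c_2>0$, we impose the following conditions for all $t,s,r\in[0,1]$.

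(A1) $|R-I|\le1/\mu$ and $|K(t,r)|+|L(t,r)-\alpha(r)M|\le\alpha(r)/\mu$.

(A2) $\mathsf C=\rho'I+\mathsf C_0$, where $|\rho'-\rho|\le1/\mu$, $\|\mathsf C\|\le\bar\rho$ and $|\mathsf C_0(s,r)|\le c_2(s\wedge r)$.

(A3) $|\zeta^0(t)|+|\zeta^2(t,s)|\le1/\mu$ and $|\zeta^1(t,s)-g(s)\mathbf e_0|\le s/\mu$. Here $g$ is a measurable function with $0\le g(s)\le s/100$ on $[0,1]$ and $g(s)\ge c_1s$ on $[0,s_\mu]$.
\smallskip

The next theorem is proved in Appendix \ref{app}.

\begin{theorem}\label{thm:gen}
There is $\mu_0=\mu_0(\rho,p,\bar\rho,c_1,c_2)$ with the following property. Let $\Gamma$ and $M$ be given by \eqref{M}, and let \textup{(A1)--(A3)} hold with some $\mu\ge\mu_0$. Suppose that $\tilde u^n\in\mathcal U$ and $\|\tilde u^n-\mathcal R_K(\zeta+L\T\tilde u^n)\|_{\mathbb H}\to0$. Then
\begin{equation}\label{conc}
\liminf_{n\to\infty}\int_0^1\Var\big(\E[\tilde u^n(t)|\mathcal Y_\delta]\big)dt\ge\frac1{20k^2\alpha(0)}\qquad\text{for every }\delta\in(0,1).
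\end{equation}
In particular, \eqref{eq} has no solution.
\end{theorem}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\rho\in(0,1)$, let $p$ be odd and satisfy \eqref{p}, let $d=m=p+3$, and let $\Gamma$ be the box in \eqref{M}. Let $T>0$, $a\in\RR$ and $h\ne0$ be arbitrary. Then there are a point of $\mathcal D$ with these values of $(T,a,h,\rho)$, an open neighborhood $\mathcal O\subset\mathcal D$ of that point, an integer $N_0$ and a number $c_*>0$ such that, for all data in $\mathcal O$:
\begin{itemize}
\item[\textup{(i)}] the CC system \eqref{CC} has no solution;
\item[\textup{(ii)}] Problem (LP) has no solution for any $N\ge N_0$;
\item[\textup{(iii)}] if $N\ge N_0$ and $(u^n_1,\dots,u^n_N)$ are $\varepsilon_n$-Nash equilibria with $\varepsilon_n\to0$, then for every $i$ and every $\delta\in(0,T)$,
\[\liminf_{n\to\infty}\int_0^T\Var\big(\E[u^n_i(t)|\mathcal Y^i_\delta]\big)dt\ge c_*.\]
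\end{itemize}
\end{theorem}

\begin{proof}
Brownian scaling turns the game into one of the same form with horizon $1$. The new data depend continuously on the old ones, and for fixed $T$ the correspondence is bijective. So we may assume $T=1$.

\emph{Constants.} Take $\bar\rho\in(\rho,1)$ and $c_2$ from Lemma \ref{lem:filter}, valid near $(a,h,\rho)$. Since $\Sigma(s)/s$ is bounded above and away from zero, there are $c_0,c_1>0$ such that
\[c_0\kappa(r,s)\le s/100\ \text{ for all }r,s,\qquad c_0\kappa(r,s)\ge4c_1s\ \text{ for }r\ge s.\]
Fix $\mu\ge\mu_0$ and put $g(s)=c_0\int_0^1\alpha(r)\kappa(r,s)dr$. This function has the bounds required in (A3), because $\int_s^1\alpha\ge1/4$ for $s\le s_\mu$.

\emph{The base point.} With $\eta=\alpha(1)/(4\mu)$, take
\[B=R=I,\qquad F=\mu I,\qquad G=\eta I,\qquad S=I+\frac{\alpha(1)}\eta M,\qquad b_1=-\frac{c_0}{hk}\mathbf e_{p+2}.\]
Set $A,Q,\sigma,\widetilde\sigma,x,b_0$ equal to zero. We have $\alpha(1)e^{\mu(1-r)}=\alpha(r)$ and $Mb_1=(c_0/h)\mathbf e_0$. Hence
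\[K_\infty(t,r)=\eta I,\qquad L_\infty(t,r)=\eta I+\alpha(r)M,\qquad \zeta_\infty(t)=\mathbf e_0\int_0^1g\,d\nu.\]
Thus (A1)--(A3) hold, with a positive margin in each inequality involving $1/\mu$.

\emph{The neighborhood.} The functions $K_N$, $L_N$, $\zeta^0_N$, $\zeta^2_N$ and $\zeta^1_N(t,s)/s$ depend continuously on the data and on $1/N$, in the supremum norm. For the first four this is clear from their definitions. For the last, note that $\zeta^1_N(t,s)$ is the integral in $r$ of $h\kappa(r,s)$ against a bounded kernel with the same continuity. Moreover, $\kappa(r,s)/s$ is bounded, and is continuous in $(a,h)$ uniformly in $(r,s)$.

Hence there are $\mathcal O$ and $N_0$ such that the coefficients of \eqref{eq} satisfy (A1)--(A3), with the same $\mu$ and $g$, for all data in $\mathcal O$ and all $N_0\le N\le\infty$. We also arrange that $|R^{-1}|\,\|L_N\|/N\le1/2$. Taking $N=\infty$, Lemma \ref{lem:red} and Theorem \ref{thm:gen} give (i).

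\emph{Finite populations.} In the setting of (iii), strong convexity gives
\[\Big\|u^n_i-\mathcal R_{K_N}\Big(\zeta_N+L_N\T\frac1N\sum_{j\ne i}u^n_j\Big)\Big\|_{\mathbb H}\le r_n:=(2|R^{-1}|\varepsilon_n)^{1/2}.\]
Comparing agents $i$ and $j$ yields $\|u^n_i-u^n_j\|\le\frac12\|u^n_i-u^n_j\|+2r_n$. So $u^n_i-u^n_j\to0$, and each sequence $(u^n_i)_n$ satisfies the hypothesis of Theorem \ref{thm:gen}. This proves (iii). If $\varepsilon_n=0$, the same inequality shows that the profile is symmetric and solves \eqref{eq}, which is impossible. This proves (ii).
\end{proof}

\begin{remark}
The data with $Q>0$, $G>0$ and invertible $\sigma,\widetilde\sigma$ are open and dense in $\mathcal D$. So $\mathcal O$ contains a Euclidean ball of such data, and non-existence has positive Lebesgue measure. For $0<\rho\le1/200$, dimension $d=m=4$ suffices.
\end{remark}

\begin{remark}
Independent private randomization does not restore existence. By strict convexity, averaging a genuinely randomized strategy over its private randomization strictly lowers the agent's cost. Every equilibrium would therefore be pure.
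\end{remark}

\section{Applications}\label{sec:app}

We return to Example \ref{ex}, with factor and signals given by \eqref{signal}.
\smallskip

\textbf{Problem (TB)} Find a Nash equilibrium of \eqref{exstate}--\eqref{excost} with $u_i\in L^2_{\mathcal G^i_t}(0,T;\Gamma_i)$, $i=1,2$.

\begin{theorem}\label{thm:two}
Let $\rho\in(0,1)$, $T>0$, $a\in\RR$ and $h\ne0$, and let $p$ be odd and satisfy \eqref{p}. There are boxes $\Gamma_1,\Gamma_2\subset\RR^{(p+3)/2}$ and constant coefficients, with $x_i\in\RR^{p+3}$, for which Problem (TB) has no solution. This remains true after any sufficiently small change of $(T,a,h,\rho)$, the coefficients and the initial states that keeps $Q_i,G_i\ge0$.
\end{theorem}

\begin{proof}
Scale to $T=1$, and take $\mu,\eta,g,b_1$ as in the proof of Theorem \ref{thm:main}. Give the even coordinates of $\RR^{p+3}$ to bank $1$ and the odd ones to bank $2$. Then $\Gamma=\Gamma_1\times\Gamma_2$ and $b_1=(b^{(1)},b^{(2)})$. Since $p$ is odd, the only nonzero blocks of $M$ are $M_{12}$ and $M_{21}$.

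For any coefficients we can write $x_i-S_ix_j=e_i^0+\beta_i*u_i-\gamma_i*u_j$, where $\beta_i,\gamma_i$ are given by matrix exponentials. The expansion in Lemma \ref{lem:red} shows that an equilibrium $u=(u_1,u_2)$, transferred to the space of $(\nu,W)$, solves \eqref{eq}. Here $R=\operatorname{diag}(R_1,R_2)$, $K\ge0$ is block diagonal, and $L$ is block off-diagonal. These coefficients and $\zeta$ are continuous in the data, in the sense used in the proof of Theorem \ref{thm:main}.

For the base point, let $x_i=(x_i',x_i'')$ start at $0$ and solve
\[\dot x_i'=u_i,\qquad \dot x_i''=\mu x_i''+u_i+b^{(i)}\theta.\]
Take $R_i=I$ and $Q_i=0$, and choose $S_i,G_i$ so that the terminal term in \eqref{excost} is
\[\eta\,\big|x_i'(1)-\eta^{-1}\alpha(1)M_{ij}x_j''(1)\big|^2.\]
Then $K(t,r)=\eta I$, $L(t,r)=\alpha(r)M$ and $\zeta(t)=\mathbf e_0\int_0^1g\,d\nu$. So (A1)--(A3) hold in a neighborhood of the base point, and Theorem \ref{thm:gen} applies.
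\end{proof}

\section{Conclusions}\label{sec:con}

For the constrained LQ games of Section \ref{sec:form}, exact equilibria exist for all data precisely when the signal errors are independent. For any correlation in $(0,1)$, in a suitable dimension, existence fails on an open set of time-invariant data, both in the mean-field limit and for all large $N$. Approximate equilibria always exist, but on that set they cannot converge in $L^2$ as the tolerance tends to zero.

The non-existence proof uses that $\theta(0)$ is known. Whether existence is generic when $\theta(0)$ is uncertain remains open. We have not treated $\rho=1$, signals that depend on the controls, or weak equilibria with additional correlated randomness.

\appendix
\section{Appendix}\label{app}

We prove Theorem \ref{thm:gen}. Here $c$ denotes constants depending only on $\rho,p,\bar\rho,c_1,c_2$. The symbol $o(1)$ denotes a quantity whose norm is bounded by a function of these parameters and $\mu$ that tends to $0$ as $\mu\to\infty$. In particular, such bounds are uniform in the time variables, in $n$ and in $\delta$. We impose finitely many smallness conditions on $o(1)$ terms, and these determine $\mu_0$. The limit $n\to\infty$ is taken only at the end, with $\mu$ fixed.

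Let $\X=C([0,1];L^2(\Omega;\RR^m))$, with the supremum norm. Subscripts $0,\dots,p+2$ denote coordinates. Suppressing $n$, put $u=\mathcal R_K(\zeta+L\T\tilde u^n)$. It suffices to prove \eqref{conc} for $u$. We take the version of $u$ for which, for every $t$,
\begin{equation}\label{A:eq}
u(t)=\pi(\E_tZ(t)),\qquad Z=\zeta-Ku+L\T u+\omega,\qquad \omega=L\T(\tilde u^n-u).
\end{equation}
By (F2),
\begin{equation}\label{A:omega}
\|\omega\|_\X^2+\int_0^1\|D_s\omega\|_\X^2ds\longrightarrow0\qquad(n\to\infty).
\end{equation}
After dropping finitely many terms, we may assume that this quantity is at most $\mu^{-2}$. Put $v=\int_0^1\alpha(r)u(r)dr$.

\begin{proposition}\label{A1}
We have
\begin{equation}\label{A:Z}
Z(t)=\mathbf e_0\int_0^1g\,d\nu+M\T_\rho v+o(1)\quad\text{in }L^2(\Omega).
\end{equation}
For $1\le j\le p+2$, we have $\E v_j=\E v_{j-1}+o(1)$ and $\PP(|u_j(t)|=2)=o(1)$.
\end{proposition}

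\begin{proof}
By (A2) and the Hilbert--Schmidt bound, $\|\mathsf C_01_{[0,r]}\|\le c_2r$. So (F1) gives
\begin{equation}\label{A:T}
\|(\T-\T_\rho)\E_r\|\le c(r+1/\mu).
\end{equation}
Since $u$ is bounded and adapted and $\int_0^1r\alpha(r)dr\le1/\mu$, formula \eqref{A:Z} follows from (A1) and (A3).

Let $\pi_0$ be the coordinatewise projection onto $\Gamma$. The variational inequality defining $\pi$ gives $\pi(\xi)=\pi_0(\xi+(I-R)\pi(\xi))$. Hence
\begin{equation}\label{A:pi}
|\pi-\pi_0|\le c/\mu.
\end{equation}
Suppose that $v_{j-1}$ is within $o(1)$ in $L^2$ of a $[-1,1]$-valued variable, which is true for $j=1$. By (F1) the same holds for $\E_t\T_\rho v_{j-1}$. Then \eqref{A:Z} and \eqref{A:pi} give $u_j(t)=\E_t\T_\rho v_{j-1}+o(1)$. So $u_j(t)$ and $v_j$ are also within $o(1)$ of $[-1,1]$-valued variables. The two claims follow by induction, by taking means and by Chebyshev's inequality.
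\end{proof}

For a family $\mathcal A=(\mathcal A_s)_{0\le s\le1}$ of bounded operators or scalars, set
\[\|\mathcal A\|_*=\sup_{0\le s\le1}\|\mathcal A_s\|+\sup_{0\le s<s'\le s_\mu}\frac{\|\mathcal A_{s'}-\mathcal A_s\|}{\tau(s')-\tau(s)}.\]
This norm is submultiplicative, so Neumann series can be estimated in it. Put $\iota(r)=1_{\{|u_0(r)|<1\}}$ and $\chi^\circ(r)=\operatorname{diag}(\iota(r),1,\dots,1)$. Define operators on $\X$ by
\[(\mathcal B^\circ_s\xi)(t)=\rho M\T_\rho\int_s^1\alpha(r)\chi^\circ(r)\E_r\xi(r)dr.\]

\begin{proposition}\label{A2}
For large $\mu$, each $Z(t)$ lies in $\mathbb D$. The derivative $\xi_s=D_sZ(\cdot)$ belongs to $\X$ for a.e.\ $s$, and $\int_0^1\|\xi_s\|_\X^2ds\le c$. For a.e.\ $s$,
\begin{equation}\label{A:lin}
\xi_s=\mathcal B_s\xi_s+g(s)\mathbf e_0+\phi_s,\qquad \|\phi_s\|_\X\le o(1)s+\|D_s\omega\|_\X,
\end{equation}
where $s\mapsto\mathcal B_s$ is norm continuous and $\|\mathcal B-\mathcal B^\circ\|_*=o(1)$.
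\end{proposition}

\begin{proof}
Let $\Xi=\zeta+L\T\tilde u^n$. By (F2), $\Xi(t)\in\mathbb D$ and $\sup_t\|D\Xi(t)\|\le c$. The map $\pi$ is $2$-Lipschitz, and $\int_0^1|K(t,r)|dr\le1/\mu$. So for $\mu\ge4$ the iterates
\[w^0=0,\qquad w^{i+1}(t)=\pi\big(\E_t[\Xi(t)-(Kw^i)(t)]\big)\]
converge to $u$ in $\X$. The chain rule for Lipschitz maps gives $\sup_t\|Dw^{i+1}(t)\|\le c+\frac12\sup_t\|Dw^i(t)\|$. An $L^2$ limit of a sequence bounded in $\mathbb D$ lies in $\mathbb D$ and obeys the same bound. Hence $u(t),Z(t)\in\mathbb D$ and $\sup_t\|Du(t)\|\le c$. Furthermore,
\[\|\xi_s\|_\X\le c+c\int_0^1\alpha(r)\big(\|D_su(r)\|+\|D_s\T\tilde u^n(r)\|\big)dr.\]
Jensen's inequality gives the asserted bound on $\xi$.

Consider the event that $u(r)$ lies in the relative interior of a given face of $\Gamma$, and let $\mathcal I$ be the set of free coordinates of that face. On this event the other coordinates are constant, and $(Ru(r))_{\mathcal I}=(\E_rZ(r))_{\mathcal I}$. Thus $u(r)=\chi(r)\E_rZ(r)+\text{const}$ there, where $\chi(r)$ is the matrix $(R_{\mathcal I\mathcal I})^{-1}$ padded with zeros. These events partition $\Omega$, so (F4) gives
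\[D_su(r)=1_{s\le r}\,\chi(r)\E_r\xi_s(r).\]
Differentiating the formula for $Z$ in \eqref{A:eq} and using (F2), we obtain the equation in \eqref{A:lin} with
\begin{align*}
(\mathcal B_s\xi)(t)&=\int_s^1\big[-K(t,r)+\rho'L(t,r)\T\big]\chi(r)\E_r\xi(r)dr,\\
\phi_s(t)&=\zeta^1(t,s)-g(s)\mathbf e_0+\int_0^1L(t,r)\T\int_0^r\mathsf C_0(s,s')D_{s'}u(r)\,ds'\,dr+D_s\omega(t).
\end{align*}
By (A2) and the Cauchy--Schwarz inequality, the double integral has norm at most
\[cs\int_0^1\alpha(r)\sqrt r\,dr\le cs/\sqrt\mu.\]
Together with (A3), this bounds $\phi_s$.

By Proposition \ref{A1}, $|\chi(r)-\chi^\circ(r)|\le c/\mu$ outside an event $\mathcal E_r$ of probability $o(1)$. On $\mathcal E_r$ the difference is bounded by $c$. By (F3) and H\"older's inequality,
\[\|\T_\rho(1_{\mathcal E_r}\Phi)\|\le\PP(\mathcal E_r)^{\frac1{1+\rho^2}-\frac12}\|\Phi\|.\]
Since $\chi(r)$ is $\mathcal G^1_r$-measurable, this and \eqref{A:T} give
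\[\|\T\chi(r)\E_r-\T_\rho\chi^\circ(r)\E_r\|\le cr+o(1).\]
By (A1), the integrand defining $(\mathcal B_s-\mathcal B^\circ_s)\xi$ therefore has norm at most $\alpha(r)(cr+o(1))\|\xi\|_\X$. Finally, $\int_0^1r\alpha(r)dr\le1/\mu$ and $s_\mu\le(\log4)/\mu$. So $\|\mathcal B-\mathcal B^\circ\|_*=o(1)$.
\end{proof}

We now reduce \eqref{A:lin} to a scalar equation. Put $X=Z_0(1)$, $f(s)=\E D_sX$, and
\[q(s)=\int_s^1\alpha(r)\PP(|u_0(r)|<1)dr,\qquad \lambda(s)=2(1-\tau(s))^p\,\frac{1-\rho^2(1-\tau(s))^2}{1-\rho^2}.\]
Then $\lambda(0)=2$ and $\|\lambda\|_*\le\vartheta$. The first condition in \eqref{p} gives $d\lambda/d\tau\le-\lambda/2$.

\begin{proposition}\label{A3}
For large $\mu$ there is a continuous function $\Lambda$ with $\|\Lambda-\lambda q\|_*\le1/10$ such that, for a.e.\ $s$,
\begin{align}
|(1-\Lambda(s))f(s)-g(s)|&\le o(1)s+c\|D_s\omega\|_\X,\label{A:scalar}\\
\|D_sX\|&\le2|f(s)|+o(1)+c\|D_s\omega\|_\X.\label{A:DX}
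\end{align}
\end{proposition}

\begin{proof}
For $\xi\in\X$, let $\ell\xi$ be the mean of coordinate $0$ of $\xi(1)$, and let $\mathcal Q\xi=\xi-(\ell\xi)\mathbf e_0$. Thus $f(s)=\ell\xi_s$ and $\mathcal Q\mathbf e_0=0$.

We first invert $I-\mathcal Q\mathcal B^\circ_s$. The range of $\mathcal Q\mathcal B^\circ_s$ lies in the subspace $\X_0$ of elements that are constant in $t$. It suffices to invert on $\X_0$, because $(I-\mathcal A)^{-1}=I+(I-\mathcal A|_{\X_0})^{-1}\mathcal A$ for any $\mathcal A$ with range in $\X_0$. Define operators on $L^2(\Omega)$ by
\[\mathcal N_s=\int_s^1\alpha(r)\iota(r)\E_r\,dr,\qquad \mathcal S_s=\rho\T_\rho\int_s^1\alpha(r)\E_r\,dr,\qquad \mathcal P_s=k\rho\,\mathcal S_s^p(I-\mathcal S_s^2)\T_\rho.\]
For $w,\varphi\in\X_0$, the equation $w=\mathcal Q\mathcal B^\circ_sw+\varphi$ reads
\[\begin{gathered}
w_1=\rho\T_\rho\mathcal N_sw_0+\varphi_1,\qquad w_j=\mathcal S_sw_{j-1}+\varphi_j\quad(2\le j\le p+2),\\
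w_0=k(I-\E)\mathcal S_s(w_p-w_{p+2})+\varphi_0.
\end{gathered}\]
Eliminating $w_1,\dots,w_{p+2}$ leaves the operator $I-\mathcal P^\perp_s\mathcal N_s$ acting on $w_0$, where $\mathcal P^\perp_s=(I-\E)\mathcal P_s$.

The operator $\mathcal S_s$ preserves both the constants and the centered variables. On constants it equals $\rho(1-\tau(s))$, so $\E\mathcal P_s=\lambda(s)\E$. On centered variables, its norm and its Lipschitz constant in $\tau$ are at most $\rho^2$, by (F3). Hence $\|\mathcal S^j\|_*\le(j+1)\rho^{2j}$ there, and
\[\|\mathcal P^\perp\|_*\le k(2p+4)\rho^{2p+2}=\vartheta\rho^{p+1}.\]
Also $\|\mathcal N\|_*\le2$. By \eqref{p} the Neumann series converges, and
\begin{equation}\label{A:neu}
\|(I-\mathcal P^\perp\mathcal N)^{-1}-I\|_*\le4\vartheta\rho^{p+1}\le\tfrac12.
\end{equation}
So $\mathcal W^\circ=(I-\mathcal Q\mathcal B^\circ)^{-1}$ exists and $\|\mathcal W^\circ\|_*\le c$. Coordinate $0$ of $\mathcal W^\circ_s\mathbf e_0$ is $(I-\mathcal P^\perp_s\mathcal N_s)^{-1}1$. Therefore
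\[\Lambda^\circ(s):=\ell\mathcal B^\circ_s\mathcal W^\circ_s\mathbf e_0=\lambda(s)\,\E\big[\mathcal N_s(I-\mathcal P^\perp_s\mathcal N_s)^{-1}1\big].\]
Since $\E\mathcal N_s1=q(s)$, \eqref{A:neu} and \eqref{p} give $\|\Lambda^\circ-\lambda q\|_*\le8\vartheta^2\rho^{p+1}\le1/20$.

By Proposition \ref{A2}, for large $\mu$ the inverse $\mathcal W=(I-\mathcal Q\mathcal B)^{-1}$ exists and $\|\mathcal W-\mathcal W^\circ\|_*=o(1)$. Put $\Lambda(s)=\ell\mathcal B_s\mathcal W_s\mathbf e_0$. For large $\mu$, $\|\Lambda-\lambda q\|_*\le1/10$, and coordinate $0$ of $\mathcal W_s\mathbf e_0$ has norm at most $2$. Applying $\mathcal Q$ to \eqref{A:lin} gives
\[\xi_s=f(s)\mathcal W_s\mathbf e_0+\mathcal W_s\mathcal Q\phi_s,\]
which proves \eqref{A:DX}. Applying $\ell$ to \eqref{A:lin} and substituting this formula gives
\[(1-\Lambda(s))f(s)=g(s)+\ell\phi_s+\ell\mathcal B_s\mathcal W_s\mathcal Q\phi_s,\]
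which proves \eqref{A:scalar}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
We restore the index $n$. Take $\mu$ so large that the $o(1)$ in \eqref{A:scalar} is at most $\min\{c_1/2,1/100\}$. Fix $\delta\in(0,1)$, and pass to a subsequence realizing the lower limit in \eqref{conc}. The functions $\Lambda_n$ are uniformly bounded and uniformly Lipschitz on $[0,s_\mu]$, and the $f_n$ are bounded in $L^2(0,1)$. Along a further subsequence, $\Lambda_n\to\bar\Lambda$ uniformly on $[0,s_\mu]$ and $f_n\to\bar f$ weakly in $L^2$.

\emph{Step 1: the gain cannot cross $1$.} For $s\ge s_\mu$ we have $\lambda q_n\le2(1-\tau)\le1/2$, so $\Lambda_n(s)\le3/5$. By \eqref{A:omega}, \eqref{A:scalar} and (A3),
\[(1-\bar\Lambda(s))\bar f(s)\ge c_1s/2\qquad\text{for a.e.\ }s\in[0,s_\mu].\]
Suppose that $\bar\Lambda(s_0)=1$ for some $s_0>0$. Since $\bar\Lambda$ is Lipschitz, $|\bar f(s)|$ is then at least a positive multiple of $|s-s_0|^{-1}$ near $s_0$. This contradicts $\bar f\in L^2$. As $\bar\Lambda(s_\mu)\le3/5$, we conclude that $\bar\Lambda(0)\le1$.

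\emph{Step 2: $X_n$ is large.} Since $2q_n(0)\le\Lambda_n(0)+1/10$, Step 1 gives $\limsup q_n(0)\le0.55$. By \eqref{A:Z} and \eqref{A:pi}, $\|u^n_0(t)\|\le\|X_n\|+o(1)$ for all $t$, and $\|X_n\|\le c$. Also
\[1-q_n(0)=\int_0^1\alpha(t)\PP(|u^n_0(t)|=1)dt\le\sup_t\|u^n_0(t)\|^2.\]
Therefore
\begin{equation}\label{A:large}
\liminf_n\|X_n\|^2\ge0.45-o(1).
\end{equation}

\emph{Step 3: the signal after time $\delta$ contributes little.} Regard $\Lambda_n$ as a Lipschitz function of $\tau\in[0,3/4]$. Wherever $\Lambda_n\ge1/2$ we have $\lambda q_n\ge2/5$. Since $q_n$ is nonincreasing, a.e.\ on this set
\[\frac{d\Lambda_n}{d\tau}\le-\frac12\lambda q_n+\frac1{10}\le-\frac1{10}.\]
Hence $\Lambda_n(s)\le\max\{1/2,\ \Lambda_n(0)-\tau(s)/10\}$ on $[0,s_\mu]$. Using $\bar\Lambda(0)\le1$ and $\tau(s)\ge s$, we get $1-\bar\Lambda(s)\ge s/10$ there. On $[s_\mu,1]$ we already have $1-\Lambda_n(s)\ge2/5\ge s/10$.

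By \eqref{A:scalar} and (A3), $|(1-\Lambda_n(s))f_n(s)|\le s/50+c\|D_s\omega^n\|_\X$. Together with \eqref{A:omega}, these bounds give $\limsup\|f_n\|_{L^2(\delta,1)}\le1/5$. Put $X_n^\delta=\E[X_n|\mathcal Y_\delta\vee\sigma(W)]$. Then \eqref{A:DX} and (F4) yield
\begin{equation}\label{A:small}
\limsup_n\|X_n-X_n^\delta\|^2\le0.16+o(1).
\end{equation}

\emph{Step 4: conclusion.} By \eqref{A:large}, \eqref{A:small} and orthogonality, $\liminf\|X_n^\delta\|^2\ge0.29-o(1)$. This is at least $1/4$ for large $\mu$. Put $w_n=v^n_p-v^n_{p+2}$. Proposition \ref{A1} gives $\E w_n=o(1)$. By \eqref{A:Z} and (F3),
\[X_n^\delta=\int_0^\delta g\,d\nu+k\T_\rho\big(\E[w_n|\mathcal Y_\delta]-\E w_n\big)+o(1).\]
The stochastic integral has norm at most $1/100$. So for large $\mu$,
\[\liminf_nk^2\Var\big(\E[w_n|\mathcal Y_\delta]\big)\ge(2/5)^2.\]
By Jensen's inequality,
\[\Var\big(\E[w_n|\mathcal Y_\delta]\big)\le2\alpha(0)\int_0^1\Var\big(\E[u^n(t)|\mathcal Y_\delta]\big)dt.\]
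This proves \eqref{conc}.

Finally, if $u$ solved \eqref{eq}, then \eqref{conc} would apply to the constant sequence $\tilde u^n=u$. But $\int_0^1\Var(\E[u(t)|\mathcal Y_\delta])dt\to0$ as $\delta\downarrow0$, by Blumenthal's zero-one law and dominated convergence. So \eqref{eq} has no solution.
\end{proof}

\end{document}
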